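# Regression-Free and Robust Estimation of Scale from Few Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error scale in simple linear regression can be estimated, without fitting a line, from the vertical heights of triangles spanned by the data. Rousseeuw and Hubert (1996) obtained a 50% breakdown point from all $\binom n3$ triangles and 20% from $n-2$ of them, and asked what lies in between. We answer this, up to constant factors, for estimators that are monotone and homogeneous in the heights of triangles chosen without looking at the responses. With $N$ triangles, where $n\le N\le n^2$, the best breakdown point over samples in general position is $\frac12-\Theta(n/N)$. Fewer than $n^2/2$ triangles give the exact breakdown point of their repeated median, and the order $n^2$ is necessary. For $p$ regression coefficients and at least $n/4$ outliers we find the required number of simplices up to a factor $O(p^3)$. For fixed $p$ its order is attained in time linear in that number. Finally, if the $x$-values are distinct, a single quantile of a modified height attains the maximal breakdown point, compared with 34.7% for the original height.

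**Keywords:** Breakdown point; Expander graph; Incomplete U-statistic; Linear model; Regression invariance.

## 1 Introduction

We consider the linear model

$$y_i=u_i'\beta+\varepsilon_i\quad\text{for } i=1,\dots,n, \tag{1.1}$$

where $u_i=(1,x_i')'\in\mathbb R^p$ with $p\ge2$, and the errors have scale $\sigma$. Simple regression is the case $p=2$. The aim is to estimate $\sigma$ when some of the points $z_i=(x_i,y_i)$ are outlying in $x$, in $y$, or in both.

For $p=2$, Rousseeuw and Hubert (1996) showed that no estimate of $\beta$ is needed for this. Their building block is the vertical height of a triangle of data points. Their main theorem states that the repeated median $R$ of all $\binom n3$ heights has breakdown point $\lfloor (n-1)/2\rfloor/n$. They also found that the best single quantile $Q_{all}$ of these heights reaches 34.7%, and that the best quantile $Q_{adj}$ of the $n-2$ adjacent heights reaches 20%. Among the questions they left open were configurations of intermediate size, and fast versions for multiple regression.

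Adjacent triangles were later developed for time series by Gelper et al. (2009), and Schettlinger et al. (2010) compared such methods with regression-based ones. Hössjer (1996) gave the limit theory for quantiles over incomplete sets of triples. To our knowledge, the number of triangles required for a given breakdown point has not been determined.

Here we determine its order. To withstand $m$ outliers, where $n/4\le m\le(n-3)/2$, a number of triangles of order

$$\frac{n^2}{n-2m}$$

is both necessary and sufficient. This refers to samples in general position and to the monotone estimators defined in Section 2, which include $R$, $Q_{all}$ and $Q_{adj}$. Thus every breakdown point below 50% is available from $O(n)$ triangles, and that of $R$ from $O(n^2)$. The same order holds for each fixed $p$, although there are then about $n^{p+1}$ simplices to choose from.

Section 2 defines the estimators and Section 3 states the breakdown results. Section 4 treats their behavior at the model and gives numerical values. Connections with earlier methods are described in Section 5, and open questions in Section 6. The Appendix contains the proofs.

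## 2 Description of the estimators

A *simplex* is a set $\Delta$ of $p+1$ labels. Let $D(\Delta)$ be the absolute determinant of the matrix with rows $(u_i',y_i)$, $i\in\Delta$. For a *base* $B$ of $p$ labels, let $h(v\mid B)$ be the vertical distance from $z_v$ to the hyperplane through the points of $B$. We put $h(v\mid B)=\infty$ if the $u_i$ in $B$ are linearly dependent. Otherwise, for $v\notin B$,

$$h(v\mid B)=D(B\cup\{v\})\,/\,|\det(u_i)_{i\in B}|. \tag{2.1}$$

A triangle therefore has three vertical heights. The smallest and the largest are

$$h(\Delta)=\frac{D(\Delta)}{\max_{a,b\in\Delta}|x_a-x_b|},\qquad h^+(\Delta)=\frac{D(\Delta)}{\min_{a\ne b\in\Delta}|x_a-x_b|}, \tag{2.2}$$

where a zero denominator gives $h=0$ and $h^+=\infty$, respectively. The height used by Rousseeuw and Hubert is $h$.

We call $S$ a *height estimator of size $N$* if, for each design $(x_1,\dots,x_n)$, there is a configuration $H$ of at most $N$ simplices such that

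$$S=F\big(D(\Delta);\ \Delta\in H\big)\in[0,\infty].$$

Here $F$ is nondecreasing in each argument and satisfies $F(c\,\cdot)=cF(\cdot)$ for $c>0$. Both $H$ and $F$ may depend on the design. Such an estimator is regression invariant and scale equivariant. Quantiles, nested medians and trimmed means of heights belong to this class, with or without design-dependent weights, and so do all the estimators below. We omit consistency factors until Section 4.

Throughout, $m$ is the number of outliers to be withstood, $\{\cdots\}_{(r)}$ is the $r$-th order statistic, and

$$k=n-2m,\qquad \theta=\binom{n-m}{p+1}\Big/\binom{n}{p+1}.$$

If $k\ge p+1$ then $2^{-p-1}<\theta\le(1-m/n)^{p+1}$.

**Case 1: the original height.** Let $p=2$ and label the points by increasing $x$, breaking ties by their initial order. With $\ell=\lfloor n/2\rfloor$, define

$$R^*=\min_{1\le i\le n-\ell-1}\big\{h(\{i,\,i+\ell+1,\,v\});\ v\ne i,\,i+\ell+1\big\}_{(\ell)}. \tag{2.3}$$

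This uses fewer than $n^2/2$ triangles, $O(n^2)$ time and $O(n)$ storage. For any set $H$ of triples of ranks we also put

$$L_H=\min_{|A|=n-m}\ \max\{h(\Delta);\ \Delta\in H,\ \Delta\subset A\}, \tag{2.4}$$

an empty maximum being zero.

**Case 2: any dimension.** Given a number of groups $g$, put $d=\lceil 8n/(\theta g)\rceil$. For each round $i=1,\dots,d$, draw $g$ simplices $T_{i1},\dots,T_{ig}$ and assign every label $v$ to a group $j(v,i)\in\{1,\dots,g\}$. All draws are uniform and independent, and they are made once, before the data are seen. Let $B_{ij}$ be the $p$-subset of $T_{ij}$ whose vectors $u$ have the largest absolute determinant, with ties broken by the labels. This gives $nd$ heights

$$h_{vi}=h(v\mid B_{i,j(v,i)}).$$

Taking $g=\max\{1,\lfloor\theta k/(9p)\rfloor\}$ and $r=\lceil\theta d/4\rceil$, we define

$$V=\begin{cases}\operatorname{med}_v\,\{h_{vi};\ 1\le i\le d\}_{(r)}&\text{if } g\ge2,\\[2pt] \min_i\,\{h_{vi};\ 1\le v\le n\}_{(n-m)}&\text{if } g=1.\end{cases} \tag{2.5}$$

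For fixed $p$, linear-time selection computes $V$ in $O(nd)$ operations.

**Case 3: a single quantile.** Let $p=2$ again, and put

$$Q^+=\{h^+(\Delta);\ \text{all triangles }\Delta\}_{\left(\binom{\ell+2}{3}\right)}. \tag{2.6}$$

This is asymptotically the $1/8$-quantile. Its incomplete version $Q_N^+$ is the $\lceil N/8\rceil$-th smallest value of $h^+$ over $N$ triangles, drawn uniformly and independently in advance. It takes $O(N)$ time.

## 3 Breakdown points

The breakdown point of Donoho and Huber (1983) is $\varepsilon_n^*(S,Z)=\min\{\varepsilon_n^+(S,Z),\varepsilon_n^-(S,Z)\}$. Here $\varepsilon_n^+$ is the smallest fraction of the points of $Z$ whose replacement can make $S$ arbitrarily large, and $\varepsilon_n^-$ is the smallest fraction that can bring $S$ arbitrarily close to zero.

A sample is in *general position* if no hyperplane, vertical or not, contains $p+1$ of its points. We say that $S$ *resists $m$ outliers* if $\varepsilon_n^*(S,Z)>m/n$ at every $Z$ in general position.

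**Theorem 1.** *Let $p=2$ and $k=n-2m\ge3$.*

*(a) A height estimator that resists $m$ outliers has size*

$$N\ge\frac{(m+1)(m+3)}{3(k-2)}.$$

*(b) There is a height estimator of size at most $c_0n^2/k$ that resists $m$ outliers, where $c_0$ is an absolute constant. It depends only on the heights $h$ of a fixed set of triples of ranks.*

*(c) At every sample $Z$ in general position,*

$$\varepsilon_n^+(R^*,Z)\ge\Big\lfloor\frac{n-1}2\Big\rfloor\Big/n\qquad\text{and}\qquad\varepsilon_n^-(R^*,Z)\ge\Big\lfloor\frac n2\Big\rfloor\Big/n .$$

The two values in (c) are those of $R$. By (a), no height estimator reaches them with $o(n^2)$ triangles.

To express the result in terms of a given budget, let $\varepsilon(n,N)$ be the largest breakdown point that a height estimator of size $N$ can guarantee at all bivariate samples in general position.

**Corollary 1.** *For $3\le n\le N\le n^2$,*

$$\frac12-\frac{c_0\,n}{2N}\ \le\ \varepsilon(n,N)\ \le\ \frac12-\frac{n}{96N}.$$

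Next we let the dimension vary. Denote by $N_p(n,m)$ the smallest size of a height estimator that resists $m$ outliers.

**Theorem 2.** *Let $p\ge2$. If $k\le p$, no height estimator resists $m$ outliers. If $k\ge p+1$, then*

$$\frac{(m+1)^2}{3(p+1)^2\,\theta k}\ \le\ N_p(n,m)\ \le\ \frac{65\,p\,n^2}{\theta k}. \tag{3.1}$$

The maximal breakdown point in the class is thus $\lfloor(n-p+1)/2\rfloor/n$, and for each fixed $p$ it requires $\Theta(n^2)$ simplices. For $m\ge n/4$ the two sides of (3.1) differ by a factor $O(p^3)$, uniformly in $n$ and $m$. The bounds therefore also identify the exponential growth in $p$, which is that of $1/\theta$.

The estimators used to prove Theorems 1(b) and 2 minimize over subsets, and we do not claim that they are fast. The next result removes this drawback at the cost of a second factor $1/\theta$.

**Theorem 3.** *Let $p\ge2$ and $k\ge p+1$. The estimator $V$ has size at most $145\,p\,n^2/(\theta^2k)$, so for fixed $p$ it takes $O(n^2/k)$ operations. With probability at least $1-2(3/4)^n$ over the draws, it resists $m$ outliers.*

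A successful draw works for all samples in general position and all replacements simultaneously. In particular, the outliers may be placed with full knowledge of the configuration.

The last result of this section shows that the 34.7% of $Q_{all}$ is caused by the choice of height. When two outliers coincide, $h$ vanishes on every triangle containing both. This does not happen with $h^+$.

**Theorem 4.** *Let $p=2$ and $n\ge3$.*

*(a) At every $Z$ in general position with distinct $x_i$ we have $\varepsilon_n^*(Q^+,Z)=\lfloor(n-1)/2\rfloor/n$.*

*(b) There is an absolute constant $c_1$ with the following property. If $n\le N\le n^3$, then with probability at least $1-e^{-2n}$ over the draws,*

$$\varepsilon_n^*(Q_N^+,Z)\ge\tfrac12-c_1\sqrt{n/N}\quad\text{for all } Z \text{ in general position.}$$

## 4 Behavior at the model and numerical results

In this section probabilities refer to both the data and the draws.

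**Theorem 5.** *In (1.1), let the $x_i$ be i.i.d. with a density, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of the $x_i$.*

*(a) Let $p=2$. Denote the distribution function of $h^+$ by $G$, and put $q=G^{-1}(1/8)$ and $\zeta=\operatorname{var}P(h^+(\{1,2,3\})\le q\mid z_1)$. Then $q/\sigma$ depends only on the distribution of the $x_i$, and*

$$\sqrt n\,(Q^+-q)\ \to\ N\big(0,\ 9\zeta/G'(q)^2\big)$$

*in distribution. The same limit holds for $Q_N^+$ whenever $N/n\to\infty$.*

*(b) Let $p$ be fixed and $\limsup m/n<1/2$. Then $V/\kappa_{d,r}\to\sigma$ in probability, where $\kappa_{d,r}>0$ depends only on $d$, $r$ and the distribution of the $x_i$.*

With $N=\lceil n\log n\rceil$, the estimator $Q_N^+$ has the same order of computation time as $Q_{adj}$. Its breakdown point tends to 50%, and at the gaussian model it is asymptotically as precise as the complete version $Q^+$.

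The constants in our general constructions are large; the proof gives $c_0=2.2\cdot10^5$. For small budgets a simpler configuration is preferable. Cut the ranks into $\lceil n/b\rceil$ consecutive blocks of size at most $b$, and let $H$ consist of all triples within a block.

Then $L_H$ resists $m$ outliers whenever $k>2\lceil n/b\rceil$. Indeed, taking the original points for $A$ in (2.4) bounds it from above. Moreover, every $A$ contains at least $k$ original points, and three of these share a block, which bounds it from below.

To compute $L_H$, find for each block and each $j$ the minimum over its $j$-subsets of the largest height in the subset. The $(n-m)$-th smallest of these $n$ numbers is $L_H$. For fixed $b$ this takes $O(n\log n)$ time and gives an asymptotic breakdown point of at least $\frac12-\frac1b$.

Table 1 compares these values with the upper bound that follows from (7.4). Already $n$ triangles improve on the 20% of $Q_{adj}$, and $5n$ triangles improve on the 34.7% of $Q_{all}$. For large $N/n$, however, this guarantee is only $\frac12-\Theta(\sqrt{n/N})$, which falls short of Corollary 1.

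Table 1: Asymptotic breakdown points for small configurations

| $b$ | number of triangles | guaranteed by blocks | upper bound for height estimators |
|---|---|---|---|
| 4 | $n$ | 25% | 46.5% |
| 5 | $2n$ | 30% | 48.1% |
| 7 | $5n$ | 35.7% | 49.2% |
| 10 | $12n$ | 40% | 49.7% |

## 5 Related approaches

Several ingredients come from earlier work. The form of (2.4) is that of least median of squares (Rousseeuw 1984). If $H$ contains all triples and the $x_i$ are distinct, Helly's theorem shows that $L_H$ is the vertical width of the narrowest strip covering $n-m$ points.

Rousseeuw (1993) showed that a design of $O(n)$ subsets gives high-breakdown regression in $O(n^2)$ time. The estimator $R^*$ and the case $g=1$ of $V$ follow that idea, and the pairs in (2.3) are essentially those of the incomplete method of Theil (1950). The main additions here are the lower bounds and the matching constructions for the whole range between $n$ and $n^2$.

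The order statistic in (2.6) is modeled on the estimator $Q_n$ of Rousseeuw and Croux (1993). Theorem 5(a) is an instance of the theory of Serfling (1984) and Hössjer (1996); we include a short proof for completeness. Expander graphs and random samplers are standard combinatorial tools. Limits on how well sparse hypergraphs can sample vertex sets are studied by Alev and First (2026).

Our lower bounds concern height estimators, and are not bounds on the running time of arbitrary algorithms. For example, the repeated median line can be found in $O(n\log n)$ expected time (Matoušek et al. 1998), after which one can take a scale of its residuals. Some restriction such as monotonicity is also needed for the count of triangles to be meaningful. For distinct $x_i$, the *signed* adjacent heights already determine the sample up to the addition of a line.

## 6 Conclusions and outlook

For height estimators in simple regression, the loss of breakdown point caused by using only $N$ triangles is of order $n/N$ for $n\le N\le n^2$. The breakdown point of the repeated median is reached at order $n^2$, and the same order suffices for the maximal value in any fixed dimension.

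The best constant in Corollary 1 remains unknown, and Table 1 shows a considerable gap for small $N/n$. The factor $O(p^3)$ in (3.1) is also open. We have not carried out a simulation study, so the finite-sample efficiencies still need to be examined. Finally, $V$ and $Q_N^+$ depend on the labelling of the points, and simple explicit configurations with their properties would be useful.

## 7 Appendix

Let $Z$ be in general position. The points of $Z$ retained in a contaminated sample are called *original*. Let $M$ be the largest finite height $h(v\mid B)$ in $Z$, and put

$$\delta=\min_\Delta\ \min_\beta\ \max_{i\in\Delta}|y_i-u_i'\beta|.$$

General position gives $\delta>0$. By the definition of $\delta$, for any base $B$ of any contaminated sample,

$$\text{at most } p \text{ original points } v \text{ satisfy } h(v\mid B)<\delta. \tag{7.1}$$

Also, the vectors $u_i$ of any $p+1$ original points have rank $p$. Hence $h(v\mid B_{ij})\le M$ whenever $v$ and all points of $T_{ij}$ are original.

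**Lemma 1.** *Suppose that every $p$ of the vectors $u_i$ of $Z$ are linearly independent. Let $S$ be a height estimator with configuration $H$ at this design, and assume that $\varepsilon_n^*(S,Z)>m/n$. Then $k\ge p+1$. Moreover, for $0\le t\le m$, the number of simplices of $H$ inside any set $U$ of $n-m+t$ labels is at least*

$$\frac{(t+1)(m+p+1)}{(p+1)(k-p)}. \tag{7.2}$$

*Proof.* We first show that there are no sets $C\subset A$, with $|A|=n-m$ and $|C|=\max\{k-p,0\}$, such that every simplex of $H$ inside $A$ avoids $C$.

Suppose that such sets exist. Since $|A\setminus C|\le m+p$, we can put all points of $A\setminus C$ on a nonvertical hyperplane by changing at most $m$ responses. Call the new response vector $y^0$. Then $D(\Delta;y^0)=0$ for all $\Delta\in H$ inside $A$.

Each $D(\Delta;\cdot)$ is the absolute value of a linear form whose $p+1$ coefficients are nonzero. So there is a vector $\eta$, vanishing on $A$, with $D(\Delta;\eta)>0$ for all $\Delta\not\subset A$. For some constant $c>0$ and all large $\lambda$ it follows that

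$$D(\Delta;y^0)\le\frac c\lambda\,D(\Delta;y+\lambda\eta)\quad\text{for all }\Delta\in H.$$

Monotonicity and homogeneity give $S(y^0)\le(c/\lambda)S(y+\lambda\eta)$. The vector $y+\lambda\eta$ differs from $y$ in at most $m$ places, so $S(y+\lambda\eta)$ is bounded. Hence $S(y^0)=0$, which contradicts $\varepsilon_n^*(S,Z)>m/n$.

If $k\le p$, the choice $C=\emptyset$ would provide such sets. Therefore $k\ge p+1$.

Now suppose that the number $N_U$ of simplices of $H$ inside $U$ is less than (7.2), and consider only these simplices. Starting from empty sets, we build disjoint $C,T\subset U$ such that every simplex meeting $C$ also meets $T$.

As long as $|C|<k-p$ and $|T|\le t$, at least $m+p+1$ labels of $U$ lie outside $C\cup T$. One of them, say $v$, belongs to at most $(p+1)N_U/(m+p+1)$ simplices. A simplex that contains $v$ and misses $T$ also misses $C$. For each such simplex, add to $T$ one of its vertices other than $v$. Then add $v$ to $C$.

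During the first $k-p$ steps we have

$$|T|\le\frac{(k-p)(p+1)N_U}{m+p+1}<t+1,$$

so all these steps can be made. Any set $A$ of size $n-m$ with $C\subset A\subset U\setminus T$ now contradicts the first part. ∎

**Lemma 2.** *For each $d\ge3$ there are sets $\Gamma_d(v)\subset\{1,\dots,n\}$, $v=1,\dots,n$, each of size at most $d$, such that every label lies in at most $d$ of them and the following holds. For nonempty $U$, the union $\Gamma_d(U)=\bigcup_{v\in U}\Gamma_d(v)$ satisfies*

$$|\Gamma_d(U)|\ge\frac{|U|}{4/d+|U|/n}\qquad\text{and}\qquad n-|\Gamma_d(U)|<\frac{4n^2}{d|U|}. \tag{7.3}$$

*Proof.* This is the argument of Tanner (1984). By Theorem 1.1 of Marcus, Spielman and Srivastava (2015), for all $n$ and $d\ge3$ there is a sum $P$ of $d$ permutation matrices of order $n$ whose norm on the vectors with zero sum is at most $2\sqrt{d-1}$.

Let $\Gamma_d(v)$ be the support of column $v$ of $P$. The vector $P1_U$ has support $\Gamma_d(U)$, sum $d|U|$, and squared norm at most $d^2|U|^2/n+4d|U|$. The Cauchy–Schwarz inequality gives the first bound, and the second follows from it. ∎

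**Proof of Theorem 1.** Part (a) is Lemma 1 with $p=2$ and $t=m$.

We prove (c) next. The $n-\ell-1=\lfloor(n-1)/2\rfloor$ pairs in (2.3) are disjoint. If at most $n-\ell-2$ points are replaced, one pair is original and at least $\ell$ other points are original too. Hence $R^*\le M$.

Now replace at most $\ell-1$ points. Let $\gamma>0$ be the smallest $x$-range of three points of $Z$, and let $K$ be the $x$-range of $Z$. For a pair $(a,b)=(i,i+\ell+1)$, the $\ell+2$ ranks from $a$ to $b$ include three original points. So $x_b-x_a\ge\gamma$, and for original $v$ the $x$-range of $\{a,b,v\}$ is at most $x_b-x_a+K$. By (2.1) and (2.2),

$$h(v\mid\{a,b\})\le(1+K/\gamma)\,h(\{a,b,v\}).$$

The points $a$ and $b$, together with the $\ell$ points $v$ giving the smallest heights, again include three original points. By (7.1) we obtain $R^*\ge\delta/(1+K/\gamma)$. This proves (c), and also (b) for $k=3,4$.

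It remains to prove (b) for $k\ge5$.

*The configuration.* Put $\Gamma=\Gamma_{288}$ and $d=\lceil144n/\lfloor k/3\rfloor\rceil$. Let $\Lambda(w)$ be the set of ranks congruent modulo $\lceil n/3\rceil$ to an element of $\Gamma(w)$. Each residue class has at most three elements, so $|\Lambda(w)|\le864$. Split the ranks into $J=\lfloor(k-3)/2\rfloor$ groups of size at most $\lceil n/J\rceil$. Let $H$ consist of the following triples of distinct ranks:

1. all $\{v,a,b\}$ with $a\in\Gamma_d(v)\cap\Gamma(b)$;
2. all $\{v,w,a\}$ with $v,w$ in the same group and $a\in\Lambda(w)$.

Since $\lfloor k/3\rfloor\ge k/5$ and $J\ge k/6$, we have $d\le721n/k$ and

$$|H|\le288nd+864n^2/J\le2.2\cdot10^5\,n^2/k.$$

With $m$ points replaced, taking the original points for $A$ shows that $L_H\le M$. Suppose that $L_H\to0$ along a sequence of such contaminated samples. We will derive a contradiction.

*Clusters.* Put $s_a=\operatorname{arsinh}x_a$. After passing to a subsequence, we may assume that the set $O$ of ranks of the $n-m$ original points is constant, that the minimizing set $A$ in (2.4) is constant, and that each $s_a-s_b$ converges in $[-\infty,\infty]$. Put $C=A\cap O$, so that $|C|\ge k$.

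Call $a$ and $b$ equivalent if $s_a-s_b\to0$. The equivalence classes, which we call clusters, are intervals of ranks. Each contains at most two elements of $O$, because three points of $Z$ never have the same $x$-value.

We use the following fact.

$(*)$ *If $a,b\in A$ lie in different clusters, then at most two $v\in C$ satisfy $v\in\{a,b\}$ or $\{v,a,b\}\in H$.*

To see this, integrate the inequality $\cosh s\ge e^{-|s-s_a|}\cosh s_a$ between $s_a$ and $s_b$. This gives

$$|x_a-x_b|\ge\big(1-e^{-|s_a-s_b|}\big)\sqrt{1+x_a^2},$$

and the first factor has a positive limit. For $v\in C$ the value $x_v$ is bounded. So the $x$-range of $\{v,a,b\}$, which is at most $|x_a-x_b|+|x_a|+|x_v|$, is $O(|x_a-x_b|)$. If $\{v,a,b\}\in H$, its height $h$ is at most $L_H$, and therefore $h(v\mid\{a,b\})\to0$. The same is trivially true for $v\in\{a,b\}$. Now $(*)$ follows from (7.1).

*First case: every cluster misses more than $n/6$ elements of $A$.* We can split $A$ into sets $A_1$ and $A_2$, each of size at least $n/6$, so that no cluster meets both. If some cluster contains at least $n/6$ elements of $A$, take these as $A_1$. Otherwise collect clusters until they first cover at least $n/6$ elements of $A$. They then cover fewer than $n/3$, while $|A|>n/2$.

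By (7.3), $\Gamma(A_2)$ misses fewer than $n/12$ ranks. Choose disjoint sets $C_1,C_2,C_3\subset C$ of size $\lfloor k/3\rfloor$. By (7.3), each $\Gamma_d(C_i)$ misses fewer than $n/36$ ranks. Since $|A_1|\ge n/6$, there exists

$$a\in A_1\cap\Gamma(A_2)\cap\Gamma_d(C_1)\cap\Gamma_d(C_2)\cap\Gamma_d(C_3).$$

Take $b\in A_2$ with $a\in\Gamma(b)$, and $v_i\in C_i$ with $a\in\Gamma_d(v_i)$. Each $v_i$ either belongs to $\{a,b\}$ or forms a triple of the first type with it. This contradicts $(*)$.

*Second case: some cluster $I$ satisfies $|A\setminus I|\le n/6$.* Then $|I|>n/3$, so the interval $I$ meets every residue class modulo $\lceil n/3\rceil$. For $|U|\le n/6$, (7.3) therefore gives

$$|\Lambda(U)\cap I|\ge|\Gamma(U)|/3\ge|U|.$$

Put $\rho=|I\setminus A|$. Both $O\setminus I$ and $A\setminus I$ lie in the complement of $I$, so

$$|C\setminus I|\ge(n-m-2)+(n-m-|I|+\rho)-(n-|I|)=k-2+\rho.$$

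Let $U$ be the set of $w\in C\setminus I$ for which $\Lambda(w)\cap I\cap A$ is empty. Then $|U|\le n/6$ and $\Lambda(U)\cap I\subset I\setminus A$, hence $|U|\le\rho$.

At least $k-2>2J$ elements of $C\setminus I$ thus lie outside $U$. Three of them, say $w,v,v'$, belong to the same group. Take $a\in\Lambda(w)\cap I\cap A$. The ranks $w$ and $a$ lie in different clusters, and both $\{v,w,a\}$ and $\{v',w,a\}$ are triples of the second type. The three elements $w,v,v'$ of $C$ again contradict $(*)$. ∎

**Proof of Corollary 1.** If $\varepsilon=\varepsilon(n,N)$ is positive, write it as $(m+1)/n$, where $m$ outliers are resisted. Lemma 1 gives $k\ge3$, and Theorem 1(a) gives

$$\frac12-\varepsilon=\frac{k-2}{2n}\ge\frac{\varepsilon^2n}{6N}. \tag{7.4}$$

This proves the upper bound when $\varepsilon\ge1/4$. Otherwise that bound is trivial.

The lower bound is trivial if $c_0n^2/N>n$. If not, let $k$ be the smallest integer with $k\ge c_0n^2/N$ and $k\equiv n\pmod 2$. Then $3\le k\le n$ and $k-2\le c_0n^2/N$, and we apply Theorem 1(b). ∎

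For the next two proofs we use the draws of Case 2. For a set $A$ of $n-m$ labels, let $W(A)$ be the number of pairs $(i,j)$ with $T_{ij}\subset A$. For $U\subset A$, let $X(A,U)$ be the number of pairs $(v,i)$ with $v\in U$ and $T_{i,j(v,i)}\subset A$.

**Lemma 3.** *Let $k\ge p+1$, and suppose that $g=1$ or $g\le k/8$. With probability at least $1-2(3/4)^n$, all $A$ of size $n-m$ and all $U\subset A$ with $|U|\ge k/2$ satisfy*

$$W(A)>\frac{\theta dg}2\qquad\text{and}\qquad X(A,U)>\frac{|U|\,W(A)}{2g}. \tag{7.5}$$

*Proof.* By Chernoff's bound, a sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The mean of $W(A)$ is $\theta dg\ge8n$. So the first inequality fails for some $A$ with probability at most $2^ne^{-n}$.

Fix simplices $T_{ij}$ for which it holds for all $A$. If $g=1$, then $X(A,U)=|U|W(A)$ and we are done. Otherwise $X(A,U)$ is a sum of independent indicators with mean

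$$|U|W(A)/g\ge(k/2)(4n)/g\ge16n.$$

There are at most $3^n$ pairs $(A,U)$, so the second inequality fails with probability at most $3^ne^{-2n}$. Both error bounds are below $(3/4)^n$. ∎

**Proof of Theorem 2.** The assertion for $k\le p$ is contained in Lemma 1.

For the lower bound, put $t=\lfloor m/(p+1)\rfloor$. A given simplex lies in a uniformly random set of $n-m+t$ labels with probability

$$\theta\prod_{i=0}^p\Big(1+\frac t{n-m-i}\Big)\le\theta\exp\Big(\frac{(p+1)t}{m+1}\Big)\le3\theta,$$

where we used $n-m-p\ge m+1$. Averaging over these sets shows that $3\theta N$ is at least (7.2). Since $t+1\ge(m+1)/(p+1)$, the lower bound follows.

For the upper bound, take $g=\max\{1,\lfloor k/(4p)\rfloor\}$. Then $g\ge k/(8p)$, so $nd\le65pn^2/(\theta k)$. Lemma 3 applies, and its probability bound is positive because $n\ge3$. Fix draws satisfying (7.5), and define the height estimator

$$L=\min_{|A|=n-m}\ \max\{h_{vi};\ v\in A,\ T_{i,j(v,i)}\subset A\}.$$

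Taking the original points for $A$ gives $L\le M$.

Suppose that $L<\delta$. Let $A$ attain the minimum, and let $C$ be the set of its original points, so that $|C|\ge k$. Applying (7.1) to each base gives $X(A,C)\le pW(A)$. If $g=1$, however, then $X(A,C)=|C|W(A)>pW(A)$. If $g\ge2$, then (7.5) gives $X(A,C)>kW(A)/(2g)\ge2pW(A)$. Both cases are contradictory, so $L\ge\delta$. ∎

**Proof of Theorem 3.** Here $g\ge\theta k/(18p)$, so $d\le145pn/(\theta^2k)$. This gives the size and the computation time. Lemma 3 applies, and we assume that (7.5) holds. Let $A$ be the set of the $n-m$ original labels.

Suppose first that $g=1$. Some $T_{i1}$ lies in $A$, and therefore $V\le M$. By (7.1), in each round at most $m+p<n-m$ heights are below $\delta$. Hence $V\ge\delta$.

Now let $g\ge2$, and write $s_v=\{h_{vi};\ 1\le i\le d\}_{(r)}$. Put $U=\{v\in A;\ s_v>M\}$. For $v\in U$, the number of rounds with $T_{i,j(v,i)}\subset A$ is at most $r-1<\theta d/4$. Thus $X(A,U)\le|U|\theta d/4$, and (7.5) forces $|U|<k/2$. More than $n-m-k/2=n/2$ of the $s_v$ are therefore at most $M$.

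On the other hand, by (7.1) there are at most $pdg$ pairs $(v,i)$ with $v\in A$ and $h_{vi}<\delta$. The number of $v\in A$ with $s_v<\delta$ is consequently at most

$$pdg/r\le4pg/\theta\le4k/9<k/2.$$

Including the outliers, fewer than $m+k/2=n/2$ of the $s_v$ are below $\delta$. We conclude that $\delta\le V\le M$. ∎

**Proof of Theorem 4.** Replace $m$ points, and call a triangle *small* if $h^+<\delta$. All three vertical heights of a small triangle are below $\delta$. So (7.1) has the following consequences:

- no small triangle has three original vertices;
- two outliers form a small triangle with at most two original points;
- an outlier and an original point form a small triangle with at most one other original point.

The number of small triangles is therefore at most

$$\binom m3+2\binom m2+\frac{m(n-m)}2. \tag{7.6}$$

(a) Take $m=\lfloor(n-3)/2\rfloor$, so that $n-m=\ell+2$ equals $m+3$ or $m+4$. In the first case, (7.6) equals

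$$\binom m3+3\binom m2+2m=\binom{m+3}3-(m+1).$$

In the second case (7.6) increases by $m/2$, while $\binom{n-m}3$ increases by $\binom{m+3}2$. In both cases there are fewer than $\binom{\ell+2}3$ small triangles, so $Q^+\ge\delta$.

Because the original $x_i$ are distinct, all $\binom{\ell+2}3$ original triangles have $h^+\le M$, so $Q^+\le M$. By Lemma 1, breakdown does occur with $m+1$ replacements.

(b) Consider the family of all sets $\{\Delta;\ h^+(\Delta)<t\}$, as the $n$ data points and $t>0$ vary. A triangle belongs to such a set exactly when

$$t^2(x_a-x_b)^2-D(\Delta)^2>0$$

for each of its three edges. These polynomials have degree four. Subtracting one further variable, which takes a small positive value, makes them all nonzero without changing which are positive. There are then $\nu=2n+2$ variables.

By Warren (1968), $s\ge\nu$ polynomials of degree at most four in $\nu$ variables have at most $(16es/\nu)^\nu$ patterns of nonzero signs. If the family shatters $s\ge\nu$ triangles, it follows that $2^s\le(48es/\nu)^\nu$. Its Vapnik–Chervonenkis dimension is therefore $O(n)$.

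For a family of dimension $\nu'$, the expected maximal difference between empirical frequencies from $N$ independent draws and true probabilities is $O(\sqrt{\nu'/N})$ (Vershynin 2018, Theorem 8.3.23). Combine this with the bounded differences inequality. With probability at least $1-e^{-2n}$, the fraction of drawn triangles with $h^+<t$ differs from the fraction among all triangles by $O(\sqrt{n/N})$, simultaneously for all samples and all $t$.

Now put $\alpha=m/n<1/2$. By (7.6), the fraction of all triangles that are small is at most $\alpha^3+O(1/n)$. In general position at most $n/2$ pairs have equal $x$-values, so the fraction with $h^+<M+1$ is at least $(1-\alpha)^3-O(1/n)$. All implied constants are absolute.

Both $\frac18-\alpha^3$ and $(1-\alpha)^3-\frac18$ are at least $(\frac12-\alpha)/4$, and $1/n\le\sqrt{n/N}$. For a sufficiently large $c_1$ we therefore have $\delta\le Q_N^+<M+1$ whenever $\alpha\le\frac12-c_1\sqrt{n/N}$. ∎

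**Proof of Theorem 5.** (a) Given the design, $h^+$ is distributed as $\sigma\tau|\xi|$, where $\xi$ is standard gaussian and

$$\tau^2=\sum_{a<b}(x_a-x_b)^2\Big/\min_{a<b}(x_a-x_b)^2\ge1,$$

with the sum and minimum taken over the three edges. So $q$ is proportional to $\sigma$, and $G$ has a continuous positive derivative on $(0,\infty)$.

Let $G_n$ be the empirical distribution function of all values of $h^+$, and put $t_n=q+s/\sqrt n$ for fixed $s$. The U-statistic $G_n(t_n)-G_n(q)$ has variance at most $3|G(t_n)-G(q)|/n=o(1/n)$. The central limit theorem of Hoeffding (1948), applied to $G_n(q)$, then gives

$$\sqrt n\,\big(G_n(t_n)-\tfrac18\big)\to N\big(sG'(q),\,9\zeta\big).$$

The event $Q^+\le t_n$ is the event $G_n(t_n)\ge\binom{\ell+2}3/\binom n3=\frac18+O(1/n)$, which yields the assertion. Using only the $N$ drawn triangles changes $G_n(t_n)$ by $O_P(N^{-1/2})=o_P(n^{-1/2})$, so the same argument applies to $Q_N^+$.

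(b) Under the assumptions, $g$ is of order $n$ and $d$ is bounded. It suffices to consider subsequences along which $(d,r)$ is constant.

Let $G_{d,r}$ be the distribution function of $s_v$ when its $d$ simplices are mutually disjoint and avoid $v$. Given the design, the $d$ signed heights then have a nondegenerate gaussian distribution almost surely. So $G_{d,r}$ is continuous and strictly increasing on $(0,\infty)$. Write its median as $\sigma\kappa_{d,r}$.

For $v\ne v'$, the $2d$ simplices assigned to them are mutually disjoint and avoid both labels with probability $1-O(1/n)$. In that event $s_v$ and $s_{v'}$ are independent with distribution function $G_{d,r}$. The fraction of labels with $s_v\le t$ therefore has mean $G_{d,r}(t)+O(1/n)$ and variance $O(1/n)$. It follows that the median $V$ converges in probability to $\sigma\kappa_{d,r}$. ∎
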